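# Binary Activated Deep Networks Can Be Made Black Boxes to Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a sign-activated network over a Gaussian posterior gives a smooth predictor with a PAC-Bayesian guarantee, and many backward passes have been designed to train such predictors. We prove that, in the worst case, no backward pass gains more than a logarithmic factor over forward sampling, whatever the task. Given a budget of $T$ passes, every binary activated network can be rewritten at polynomial size, with a constant factor more depth and almost the same aggregated output. Any algorithm that exchanges $T$ bits per neuron between the new layers can then be simulated from $\tilde O(T)$ sampled outputs of the original network. Each layer may compute anything from its own weights, and no hardness assumption is used. Black-box lower bounds therefore transfer to all backpropagation-like methods. For example, at constant depth, one exact gradient step on $d$ weights can give a PAC-Bayesian bound below $0.1$, while every such method needs $\Omega(d/\log d)$ passes to get below $0.4$.

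## 1 Introduction

Backpropagation differentiates a network by sending one number per neuron forward and one backward. Sign activations leave nothing to differentiate. Letarte et al. (2019) recover a gradient by averaging a *binary activated multilayer* (BAM) network over a Gaussian posterior. The average $F_\theta$ is smooth and obeys a PAC-Bayesian bound. To compute layer by layer, however, they replace it with an average $G_\theta$ over a computation tree, which multiplies the Kullback-Leibler term by products of the widths.

Later work returned to $F_\theta$. Fortier-Dubois et al. (2021) compute it by passing exponentially many numbers between layers. Biggs and Guedj (2021) train it with a variant of REINFORCE (Williams, 1992). The literature on stochastic binary networks offers straight-through rules (Bengio et al., 2013), antithetic sampling (Yin and Zhou, 2019), summation along paths (Shekhovtsov et al., 2020) and importance-weighted backward passes (Chung, 2023). These methods try to learn more from the inside of a network than its outputs reveal. Lower bounds for zeroth-order methods, such as those of Duchi et al. (2015), do not constrain them, because those bounds assume a black box.

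We show that this assumption can be removed.

> **Main result** (Theorem 6). Let a BAM network have $L$ layers and $N$ neurons. For every $T$ and $\varepsilon$, there is a random BAM network with the same first layer, $O(L)$ layers and $(NT/\varepsilon)^{O(1)}$ neurons, whose aggregated output is the same up to $\varepsilon$. Everything that $T$ passes through the new network reveal can be reproduced from $O(T\log(NT/\varepsilon))$ sampled outputs of the old one.

The same construction defeats all algorithms, whether they estimate a gradient, minimize a bound or search for an adversarial input. Nothing similar holds for differentiable networks. However such a network is written, one backward pass reveals its gradient with respect to $d$ inputs, which can take on the order of $d$ evaluations to learn. The result also supports the decision of Letarte et al. to change the predictor: $G_\theta$ can be backpropagated, and in general $F_\theta$ cannot.

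In cryptographic terms, we prove a virtual black-box obfuscation theorem against bounded communication. Obfuscation of this kind is impossible against an adversary who sees the whole program (Barak et al., 2001). It is known with tamper-proof tokens and one-way functions (Goyal et al., 2010), and with hardware that leaks a bounded part of each execution (Goldwasser and Rothblum, 2012). Our setting has no trusted component and no state that is refreshed, and the adversary communicates $T$ times more than an honest evaluation does.

The proof adapts two known tools: query-to-communication lifting (Göös et al., 2017; Chattopadhyay et al., 2019) and garbled circuits (Yao, 1986; Goldwasser et al., 2008; Ball et al., 2016). A garbled circuit is secure only if it is used on a single input. The main new step enforces this with static tables of polynomial size, in one round of lookups. It uses graphs of polynomials and their power sums, a device that appears in the 2026 hardness reductions for lattice problems (OpenAI's for the closest vector problem; see also Hair and Sahai, 2026).

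**Organisation of the paper.** Section 2 defines the networks and the algorithms. Section 3 treats noiseless networks, and Section 4 extends the result to aggregated networks. Section 5 draws consequences for PAC-Bayesian training, and Section 6 discusses the limits of the result. The lifting lemma is proved in Appendix A.

## 2 Framework and notation

A BAM network with widths $d_0,\dots,d_L$, where $d_L=1$, and parameters $\theta=(\mathbf W_1,\dots,\mathbf W_L)$ computes
$$f_\theta(\mathbf x)=\operatorname{sgn}(\mathbf W_L\operatorname{sgn}(\cdots\operatorname{sgn}(\mathbf W_1\mathbf x))).$$
It has $N=d_1+\dots+d_L$ neurons. We write $\psi(z)=\operatorname{erf}(z/\sqrt2)$. Distances between distributions are in total variation, and all implied constants are absolute.

### 2.1 Aggregation and the PAC-Bayesian bound

The aggregated network is $F_\theta(\mathbf x)=\mathbb E_{\tilde\theta\sim\mathcal N(\theta,I)}f_{\tilde\theta}(\mathbf x)$. Equivalently, $F_\theta(\mathbf x)=\mathbb E\,s_L$, where $\mathbf s_0=\mathbf x\neq\mathbf 0$ and
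$$\mathbf s_k=\operatorname{sgn}\Big(\frac{\mathbf W_k\mathbf s_{k-1}}{\|\mathbf s_{k-1}\|}+\mathbf g_k\Big),\qquad \mathbf g_k\sim\mathcal N(\mathbf 0,I)\ \text{independent}.$$
We call layers $2,\dots,L$ the *head*. Its response $H_\theta(\mathbf s)=\mathbb E[s_L\mid\mathbf s_1=\mathbf s]$ is an odd function on $\{-1,1\}^{d_1}$, and
$$F_\theta(\mathbf x)=\mathbb E\,H_\theta(\mathbf s_1),\qquad \nabla_{\mathbf W_1}F_\theta(\mathbf x)=\mathbb E[H_\theta(\mathbf s_1)\,\mathbf g_1]\,\frac{\mathbf x^\top}{\|\mathbf x\|}.\tag{1}$$
If two responses are uniformly within $\varepsilon$, then both quantities in (1) are within $\varepsilon$ in Euclidean norm, for every $\mathbf x$ and every first layer.

Let $\widehat{\mathcal L}_S(F_\theta)$ be the average of the linear loss $\frac12(1-yF_\theta(\mathbf x))$ over an i.i.d. sample $S$ of size $n\ge8$, and let $\mathcal N(\mu,I)$ be the prior. By Seeger (2002) and Maurer (2004), with probability at least $1-\delta$ the generalization loss of every $F_\theta$ is at most
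$$\mathcal B(\theta)=\sup\Big\{p:\ \mathrm{kl}\big(\widehat{\mathcal L}_S(F_\theta)\,\|\,p\big)\le\tfrac1n\Big[\tfrac12\|\theta-\mu\|^2+\ln\tfrac{2\sqrt n}{\delta}\Big]\Big\}.$$

### 2.2 Passes and forward queries

In a *layer-local algorithm*, each layer of the head is held by its own processor. The architecture, the first layer, the data and a random seed are public. The processors write bits on a shared board, and the board and the seed determine who writes next. Their computing power is unlimited. The *transcript* consists of the seed and the board, and the output is a function of the transcript.

The algorithm makes **$T$ passes** if it writes at most $TN$ bits. Sampling $s_L$ takes one pass. Sending an $r$-bit number per neuron takes $r$ passes. The model thus contains any finite-precision method built from products with $\mathbf W_k$ and $\mathbf W_k^\top$, or from any other operation on one weight matrix at a time. This includes the training methods cited in Section 1.

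A **forward query** submits $\mathbf s\in\{-1,1\}^{d_1}$ and receives an independent sign with mean $H_\theta(\mathbf s)$. It reveals no weight and no hidden activation.

### 2.3 Building block: a table shared between layers

The next lemma lets two layers store a table jointly, so that every bit they learn about it costs a long message.

**Lemma 1.** *Let $\Lambda\ge40J$. Given $z\in\{0,1\}^J$, draw blocks $\alpha_j,\beta_j\in\mathbb F_2^\Lambda$ uniformly subject to $\alpha_j\cdot\beta_j=z_j$ for all $j\le J$. Alice holds $\alpha$ and Bob holds $\beta$. For every protocol with shared randomness and at most $C$ bits, there is a randomized algorithm that reads at most $16C/\Lambda+1$ bits of $z$ and whose output is, for every $z$, within $(C+1)2^{-\Lambda/20}$ of the transcript.*

This is the easy, large-block case of the lifting theorem of Chattopadhyay et al. (2019). Appendix A gives a direct proof.

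## 3 The simple case of a noiseless network

A *threshold circuit* is a layered, fully connected network with values in $\{0,1\}$ and one output. Gate $j$ computes $v_j=\mathbb 1[\sum_iw_{ij}v_i\ge\vartheta_j]$, with integer weights and thresholds. The circuit is *$\Gamma$-bounded* if it has at most $\Gamma$ inputs, gates and wires in total, and $\sum_i|w_{ij}|\le\Gamma$ for every $j$. Passes are defined as before, with one processor per layer of gates and $N$ the number of gates.

**Theorem 2.** *Let $\Gamma\ge2$, $1\le T\le\Gamma$ and $1/\Gamma\le\varepsilon<1$. There is a randomized map $f\mapsto f^*$, from $\Gamma$-bounded circuits of a given architecture of depth $L$ to $\Gamma^{O(1)}$-bounded circuits of a fixed architecture of depth $O(L)$, with two properties.*

1. *The circuits $f^*$ and $f$ compute the same function.*
2. *For every $T$-pass algorithm there is a simulator that accesses $f$ only by evaluating it, and whose output is, for every $f$, within $\varepsilon$ of the transcript on $f^*$. It makes $O(T\log\Gamma)$ evaluations on average and $O(\varepsilon^{-1}T\log\Gamma)$ at worst.*

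The circuit $f^*$ stores many garbled copies of $f$, called *sessions*. Each input opens one session. There are far more inputs than sessions, so we must prevent an algorithm from opening one session in two different ways.

### 3.1 Sparse sums of polynomial graphs

Let $f$ have $m$ inputs. Let $\mathbb K$ be a field of characteristic two with $q\ge m$ elements, and fix distinct $a_1,\dots,a_m\in\mathbb K$. For $u\in\{0,1\}^m$, let $X_u\in\mathbb K[\xi]$ be the polynomial of degree less than $m$ with $X_u(a_i)=u_i$ for all $i$. Let $\gamma_u\in\mathbb F_2^{\mathbb K\times\mathbb K}$ be the indicator of its graph $\{(t,X_u(t)):t\in\mathbb K\}$.

Let $\mathcal C$ be the $\mathbb F_2$-span of all the $\gamma_u$, and $\mathcal C_{i,b}$ the span of those with $u_i=b$. For $Z\subseteq\mathbb K^2$, let $\mathcal C(Z)$ and $\mathcal C_{i,b}(Z)$ be the subspaces of words supported in $Z$. We call $\{t\}\times\mathbb K$ *column $t$*, and set
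$$c_t=\{y:c(t,y)=1\},\qquad \Sigma_{i,b}(Z,t)=\bigcup_{c\in\mathcal C_{i,b}(Z)}c_t .$$

**Lemma 3.** *For every $Z$ and every integer $h\ge1$, there is a set $\mathrm{Good}(Z)$ containing all but at most $|Z|/h+60h^5m^3$ columns, such that:*

*(a) for all $t,t'\in\mathrm{Good}(Z)$, some permutation $\sigma$ of $\mathbb K$ satisfies $c_{t'}=\sigma(c_t)$ for all $c\in\mathcal C(Z)$;*

*(b) for all $t\in\mathrm{Good}(Z)$ and all $i$, the sets $\Sigma_{i,0}(Z,t)$ and $\Sigma_{i,1}(Z,t)$ are disjoint.*

*Proof.* Call a column *light* if it contains at most $h$ points of $Z$. At most $|Z|/h$ columns are not light, and we discard them. Put $\mathbf v(y)=(1,y,\dots,y^{h-1})^\top$. For up to $h$ distinct values of $y$, these vectors are linearly independent. We use the fact that, for independent vectors $\mathbf v_j$, the rank of $\sum_j\lambda_j\mathbf v_j\mathbf v_j^\top$ is the number of nonzero $\lambda_j$.

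**Part (a).** For each $c\in\mathcal C(Z)$, fix a representation $c=\sum_{u\in A}\gamma_u$ and form the polynomial matrix
$$\mathbf A=\sum_{u\in A}\mathbf v(X_u)\mathbf v(X_u)^\top .$$
In characteristic two, its value at $t$ is $\sum_{y\in c_t}\mathbf v(y)\mathbf v(y)^\top$. This has rank $|c_t|$ if $t$ is light. Let $r(c)$ be the rank of $\mathbf A$ over $\mathbb K(\xi)$. A largest nonzero minor has degree at most $2h^2m$. Hence $|c_t|=r(c)$ for all but $2h^2m$ light columns.

Call a light column *typical* if this equality fails for at most a fraction $1/(5h)$ of the words $c\in\mathcal C(Z)$. By averaging, at most $10h^3m$ light columns are not typical. We discard them.

For a linear form $\varphi$ on $\mathcal C(Z)$, let $n_t(\varphi)$ count the $y$ for which the form $c\mapsto c(t,y)$ equals $\varphi$. Since $|c_t|=\frac12\sum_y\big(1-(-1)^{c(t,y)}\big)$, orthogonality of characters gives, for $\varphi\ne0$,
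$$n_t(\varphi)=-2\,\mathbb E_{c\in\mathcal C(Z)}\big[|c_t|\,(-1)^{\varphi(c)}\big].$$
(This is the character argument for the equivalence of codes; see Ward and Wood, 1996.) For typical $t$ and $t'$ it yields
$$|n_t(\varphi)-n_{t'}(\varphi)|\le2\cdot h\cdot\tfrac2{5h}<1 .$$
These counts are integers, so they are equal. The counts of the zero form then agree as well. Matching the points that carry the same form gives $\sigma$.

**Part (b).** Fix $i$, a word $c=\sum_{u\in A}\gamma_u\in\mathcal C_{i,0}(Z)$ and a word $c'=\sum_{u'\in A'}\gamma_{u'}\in\mathcal C_{i,1}(Z)$, where $u_i=0$ on $A$ and $u'_i=1$ on $A'$. With $\mathbf v(y,y')=\mathbf v(y)\otimes\mathbf v(y')$, define the $h^2\times h^2$ matrices
$$\mathbf B_e=\sum_{u\in A,\ u'\in A'}(X_u-X_{u'})^e\ \mathbf v(X_u,X_{u'})\,\mathbf v(X_u,X_{u'})^\top .$$
At a light column $t$, the rank of $\mathbf B_0(t)$ is $|c_t||c'_t|$. For $e\ge1$ the terms with $y=y'$ vanish, so
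$$\operatorname{rank}\mathbf B_e(t)=|c_t||c'_t|-|c_t\cap c'_t| .$$
Let $D_0$ be a largest nonzero minor of $\mathbf B_0$, with $D_0=1$ if $\mathbf B_0=0$. Its degree is less than $4h^3m$. Take a power of two $e\in[4h^3m,8h^3m)$, and let $D_e$ be the same minor of $\mathbf B_e$.

Each $X_u-X_{u'}$ equals $1$ at $a_i$. Since $e$ is a power of the characteristic,
$$(X_u-X_{u'})^e\equiv1\pmod{(\xi-a_i)^e}.$$
Thus $D_e\equiv D_0\not\equiv0$ modulo $(\xi-a_i)^e$. So $D_e$ is a nonzero polynomial, of degree at most $h^2(4hm+em)\le12h^5m^2$. At a light column with $D_e(t)\neq0$ we have $\operatorname{rank}\mathbf B_e(t)\ge\operatorname{rank}\mathbf B_0(t)$, and hence $c_t\cap c'_t=\emptyset$.

If $\Sigma_{i,0}(Z,t)$ and $\Sigma_{i,1}(Z,t)$ share a point, then that point lies in $c_t\cap c'_t$ for a quarter of all pairs $(c,c')$. By averaging, this happens in at most $48h^5m^2$ light columns. We discard these for every $i$, and the remaining columns form $\mathrm{Good}(Z)$. ∎

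### 3.2 One input per session

Sessions are indexed by $\nu\in\mathbb K$. Suppose that session $\nu$ has a *packet* $P_{i,b}(\nu)\in\{0,1\}^\omega$ for every input position $i$ and bit $b$. Draw a secret column $t^*$ and a secret permutation $\pi$ of $\mathbb K$, uniformly and independently. Define tables $M_{i,b}:\mathbb K^2\to\{0,1\}^\omega$ by
$$M_{i,b}(t,y)=R_{i,b}(t,y)\oplus\mathbb 1[t=t^*]\,P_{i,b}(\pi(y)),$$
where each of the $\omega$ coordinates of each mask $R_{i,b}$ is an independent uniform element of $\mathcal C_{i,b}^\perp$. The masks cancel along graphs:
$$\bigoplus_{t\in\mathbb K}M_{i,u_i}(t,X_u(t))=P_{i,u_i}(\nu),\qquad\text{where }\nu=\pi(X_u(t^*)).\tag{2}$$
So $mq$ lookups retrieve the packets of $u$, all from the same session.

A *request* $(i,b,\nu)$ asks for one packet. The requests $(i,0,\nu)$ and $(i,1,\nu)$ *conflict*. A session is *complete* once it has received a request for every $i$.

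**Lemma 4.** *Fix the packets, and suppose that $\eta=B/(hq)+60h^5m^3/q<1/2$. An algorithm that reads at most $B$ entries of the tables $M_{i,b}$ can be answered, with exactly the right distribution, by a procedure that sees the packets only through requests. There is an event $\mathcal G$ of probability at least $1-\eta$ on which no requests conflict. The number $K$ of complete sessions satisfies $\mathbb E[K\mathbb 1_{\mathcal G}]\le B/(mq)$.*

*Proof.* We may assume that the algorithm is deterministic. Let $Z_{i,b}$ be the set of positions read in $M_{i,b}$, including the current one. The restriction of $\mathcal C_{i,b}^\perp$ to $Z_{i,b}$ is the orthogonal complement of $\mathcal C_{i,b}(Z_{i,b})$. Given $t^*$ and $\pi$, the entries on $Z_{i,b}$ are therefore uniform subject to
$$\bigoplus_{(t,y):\,c(t,y)=1}M_{i,b}(t,y)=\bigoplus_{y\in c_{t^*}}P_{i,b}(\pi(y))\qquad\text{for all }c\in\mathcal C_{i,b}(Z_{i,b}),\tag{3}$$
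independently for different tables.

The procedure draws $t^*$ and $\pi$ itself. At each read, it makes the requests $(i,b,\pi(y))$ for those $y\in\Sigma_{i,b}(Z_{i,b},t^*)$ not yet requested. It then samples the new entry from the conditional law given by (3).

It remains to show that an adaptive algorithm cannot find $t^*$. For a history $\tau$ of reads and answers, let $Z(\tau)$ be the union of the sets $Z_{i,b}$. The probability $\Pr[\tau\mid t^*=t]$ is the same for all $t\in\mathrm{Good}(Z(\tau))$. Indeed, by Lemma 3(a), moving $t^*$ to another good column only composes the uniform permutation $\pi$ in (3) with a fixed one. Call this common value $\rho(\tau)$.

The one-step extensions $\tau'$ of $\tau$ all have the same set $Z(\tau')$. Since $\eta<1/2$, some column is good for both $Z(\tau)$ and $Z(\tau')$. Computing at that column gives $\rho(\tau)=\sum_{\tau'}\rho(\tau')$. Hence $\rho$ sums to one over the final histories.

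Let $\mathcal G$ be the event that $t^*$ is good for the final history. Each pair $(\tau,t)$ in $\mathcal G$ has probability $\rho(\tau)/q$. It follows that $\Pr[\mathcal G]\ge1-\eta$, and that the expected number of reads in column $t^*$, counted on $\mathcal G$, is at most $B/q$.

On $\mathcal G$ there is no conflict, by Lemma 3(b). Each request corresponds to a distinct read in column $t^*$, and a complete session needs $m$ requests. This gives the bound on $K$. ∎

### 3.3 The content of a session

Fix a prime $p>2\Gamma+1$. Independently for each session, draw the following uniformly:

- two distinct labels $\ell_j(0),\ell_j(1)\in\mathbb F_p$ for each input or gate $j$;
- a nonzero $\Delta_j\in\mathbb F_p$ for each gate, and $r_{ij}\in\mathbb F_p$ for each wire;
- a bit $\kappa_i$ for each input.

The session has a table $E_{ij}:\mathbb F_p\to\mathbb F_p$ for each wire, a table $V_j:\mathbb F_p\to\mathbb F_p$ for each gate, and a table $\mathrm{Out}:\mathbb F_p\to\{0,1\}$. For $b\in\{0,1\}$ and integers $|z|\le\Gamma$, set
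$$E_{ij}(\ell_i(b))=r_{ij}+b\,w_{ij}\Delta_j,\qquad V_j\Big(\sum_ir_{ij}+z\Delta_j\Big)=\ell_j\big(\mathbb 1[z\ge\vartheta_j]\big),$$
$$\mathrm{Out}(\ell_{\rm out}(b))=b\oplus\kappa_1\oplus\dots\oplus\kappa_m .$$
All other entries are independent and uniform. The packets are $P_{i,b}(\nu)=(\nu,\ell_i(b),\kappa_i)$.

Given the packets of $u$, one *evaluates* the session layer by layer. At gate $j$, look up the incoming labels in the tables $E_{ij}$, add the results, and look up the sum in $V_j$. At the end, look up the last label in $\mathrm{Out}$ and remove the bits $\kappa_i$. The result is $f(u)$.

**Lemma 5.** *Suppose an algorithm reads at most $B$ entries of the session tables and never makes conflicting requests. Its view can be simulated within $2\Gamma B/(p-1)$, using one evaluation of $f$ per complete session.*

*Proof.* For each session, the simulator draws entirely uniform tables and one uniform label per input. It answers a request with that label and a fresh uniform bit $\kappa_i$, except when the request completes the session. At that point the requests specify an input $u$. The simulator obtains $f(u)$ and chooses the last bit so that evaluation of the session returns $f(u)$.

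We may assume that the algorithm is deterministic. Fix a possible view $\tau$, and in each session extend its requests arbitrarily to a full input $u$. The simulated probability of $\tau$ is its probability in the following *ideal experiment*: in each session, the tables, the input labels and the bits $\kappa_i$ are uniform, conditioned on evaluation returning $f(u)$. This also holds for incomplete sessions, because any $m-1$ of the bits remain uniform and independent of the tables and labels.

Call a label, address or entry *active* if evaluation on $u$ uses it. Each table has one active entry. The active labels, the active entries and the bits $\kappa_i$ have the same joint law in the real and ideal experiments. In particular, $r_{ij}$ makes the active entry of $E_{ij}$ uniform and independent of $\Delta_j$.

The real experiment is therefore obtained from the ideal one by drawing the inactive labels and the $\Delta_j$, and then overwriting at most $2\Gamma$ entries per table. Given the ideal experiment, each overwritten address is uniform among the $p-1$ inactive addresses of its table. The entries read in $\tau$ all survive with probability at least $1-2\Gamma B/(p-1)$. Hence
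$$\Pr{}_{\rm real}[\tau]\ge\Big(1-\frac{2\Gamma B}{p-1}\Big)\Pr{}_{\rm sim}[\tau]$$
for every $\tau$, which proves the lemma. ∎

### 3.4 Proof of Theorem 2

**Parameters.** We may assume that $\Gamma$ is a sufficiently large integer. Take $h=\Gamma^5$, a power of two $q\in[\Gamma^{31},2\Gamma^{31}]$ and a prime $p\in[\Gamma^{38},2\Gamma^{38}]$. Draw the sessions of Section 3.3 and place their packets in the tables of Section 3.2. Each entry has at most $\omega=O(\log\Gamma)$ bits, and all the tables together have $J=\Gamma^{O(1)}$ bits. Split these bits into $\alpha$ and $\beta$ as in Lemma 1, with a block length $\Lambda$ chosen below.

**The circuit.** The circuit $f^*$ performs the $mq$ lookups of (2) in parallel. It then evaluates the resulting session, which takes $2L+1$ rounds and at most $\Gamma+1$ lookups. Its output is always $f(u)$.

Consider a Boolean function of an integer linear form that ranges over $R$ consecutive values. Two layers with $O(R)$ gates compute it: the first compares the form with every value, and the second thresholds a telescoping sum. So parities, sums modulo $p$ and one-hot encodings of addresses take $O(1)$ layers and $\Gamma^{O(1)}$ gates. This covers all the work between rounds, since the bits of $X_u(t)$ are parities of $u$. Values needed later are copied forward.

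A lookup starts from a one-hot address, which includes the choice of $u_i$ or of the session. One layer outputs the blocks $\alpha_j$ of the bits of the addressed entry; its weights are bits of $\alpha$. The next layer does the same for $\beta$. Three more layers compute the inner products modulo two. A lookup thus takes $O(\omega\Lambda)$ gates.

Choose $\Lambda=\Gamma^{O(1)}$ to exceed both $40J$ and the number of gates outside the lookups. Then $f^*$ has depth $O(L)$ and $N^*=O(mq\omega\Lambda)$ gates. The weights of each layer are either fixed, or depend only on $\alpha$, or depend only on $\beta$.

**The simulator.** Give Bob the layers that depend on $\beta$, and give Alice the others. A $T$-pass algorithm becomes a protocol with $TN^*$ bits. We transform it in three steps.

1. By Lemma 1, its transcript is produced within $\Gamma^{-2}$ by an algorithm that reads $B=O(Tmq\omega)\le\Gamma^3q$ table entries.
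2. We answer the reads of the tables $M_{i,b}$ by Lemma 4, applied conditionally on the sessions. Here $\eta\le2\Gamma^{-2}$. Put $\bar K=B/(mq)=O(T\log\Gamma)$. We stop just before a conflict, or just before the number of complete sessions exceeds $4\bar K/\varepsilon$. By Markov's inequality, we stop with probability at most $\eta+\varepsilon/4$.
3. The resulting algorithm never makes conflicting requests. We replace the sessions by the simulation of Lemma 5, at a further cost of at most $\Gamma^{-2}$.

The total error is at most $\varepsilon/4+4\Gamma^{-2}\le\varepsilon$. The simulator evaluates $f$ at most $4\bar K/\varepsilon$ times. On average it does so at most $\bar K+3\Gamma^{-2}\cdot4\bar K/\varepsilon\le2\bar K$ times. ∎

## 4 Generalization to aggregated networks

**From circuits to BAM heads.** To turn a threshold circuit into a head, recode its values as signs and lower each threshold by $1/2$, so that no pre-activation vanishes. BAM networks have no biases. We therefore copy the first coordinate of $\mathbf s_1$ through all layers and use it as the constant $1$. Finally, we scale the weights so that every normalized pre-activation of the noiseless computation has magnitude at least a chosen *margin* $A$.

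When the first coordinate is $+1$, the head reproduces the circuit unless some neuron is flipped by its noise. Each flip has probability at most $e^{-A^2/2}$. The response on the other half of the cube is determined by oddness.

For a general head we must also hide its noise. Otherwise an algorithm could reuse the same noise across several runs, which forward queries do not allow.

**Theorem 6.** *Fix a BAM architecture with $L\ge2$ layers and $N$ neurons, and let $T\ge1$ and $0<\varepsilon<1$. There is an architecture with $O(L)$ layers and $(NT/\varepsilon)^{O(1)}$ neurons, and a randomized map $\theta\mapsto\theta^*$ that replaces only the head, with the following properties. The new head has polynomially bounded integer weights, and:*

1. *With probability at least $1-\varepsilon$, we have $\max_{\mathbf s}|H_{\theta^*}(\mathbf s)-H_\theta(\mathbf s)|\le\varepsilon$. The aggregated outputs and their first-layer gradients then agree within $\varepsilon$, for all inputs and all first layers.*
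2. *For every $T$-pass algorithm there is a simulator whose output is, for every $\theta$, within $\varepsilon$ of the transcript on $\theta^*$. It accesses the head of $\theta$ only through forward queries, and makes $O(T\log(NT/\varepsilon))$ of them on average.*

*Proof.* Let $k=\lceil C(NT/\varepsilon)^2\rceil$ for a large absolute constant $C$.

**Discretizing the noise.** Let $R$ be the least power of two with $R\ge8k^2N/\varepsilon$. Replace each Gaussian noise in the head by the Gaussian quantile of order $(j-\frac12)/R$, with $j$ uniform in $\{1,\dots,R\}$. Each conditional firing probability changes by at most $1/R$. The law of the output therefore changes by at most $N/R$.

**Hiding the noise.** Let $u=(\mathbf s,\mathbf r)$, viewed as a string of $m$ bits, where $\mathbf r$ has $m_0=d_1+\lceil3\log_2(1/\varepsilon)\rceil+6$ bits. Let $f(u)\in\{-1,1\}$ be the output of the discretized head on $\mathbf s$ when all its noise indices are read from
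$$\mathrm{Hash}(u)=\bigoplus_t\mathrm{Tab}(t,X_u(t)).$$
Here $X_u$ is formed over a field of characteristic two with between $km$ and $2km$ elements, and $\mathrm{Tab}$ is a uniformly random table. Among any $k$ distinct inputs, each graph has a point that lies on none of the others. The hash is therefore $k$-wise independent, as in Siegel (2004).

Every linear threshold function of $N$ Boolean variables, with arbitrary real weights, has a depth-two threshold circuit whose size and integer weights are $N^{O(1)}$ (Goldmann et al., 1992). Apply this to each neuron and each of its $R$ noise values, and let the hash select among them. The hash itself consists of parities and table lookups, so it has constant depth. After padding, $f$ is a $k^{O(1)}$-bounded circuit of depth $O(L)$, whose architecture depends neither on the weights of $\theta$ nor on $\mathrm{Tab}$.

**The new head.** Apply Theorem 2 to $f$, with budget $4T$ and error $\varepsilon/2$. Layer 2 of $\theta^*$ copies $\mathbf s_1$ and adds $m_0$ neurons with zero weights, which output a uniform string $\mathbf r$. The later layers implement $f^*$. We take a margin large enough that, apart from these $m_0$ neurons, some neuron flips with probability at most $\varepsilon/8$. The network has at most four times as many neurons as $f^*$ has gates.

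**Proof of 1.** Fix $\mathbf s$. The values $f(\mathbf s,\mathbf r)$ are pairwise independent, and their common mean is within $2N/R\le\varepsilon/4$ of $H_\theta(\mathbf s)$. By Chebyshev's inequality, their average over $\mathbf r$ is more than $\varepsilon/4$ from that mean with probability at most $16\varepsilon^{-2}2^{-m_0}\le\varepsilon2^{-d_1}$. Flips change the response by at most a further $\varepsilon/4$. A union bound proves the claim for all $\mathbf s$ with first coordinate $+1$. Oddness gives it for the others.

**Proof of 2.** The simulator of Theorem 2 evaluates $f$ at most $O(\varepsilon^{-1}T\log k)$ times, which is at most $k$ when $C$ is large. By $k$-wise independence, its evaluations at distinct points are independent runs of the discretized head, even when the points are chosen adaptively.

We answer each new point $(\mathbf s,\mathbf r)$ with a forward query at $\mathbf s$, and each repeated point from memory. This changes the law of the simulation by at most $kN/R\le\varepsilon/8$. It changes the mean number of queries by at most $k^2N/R\le1$. ∎

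Some dependence of the size on $T$ is necessary, since polynomially many passes suffice to write all the weights of $\theta^*$ on the board.

## 5 Consequences for PAC-Bayesian training

Theorems 2 and 6 turn lower bounds on queries into lower bounds on passes. We apply this first to the problem posed by Letarte et al., which is to minimize the bound starting from a given prior network. The result covers any optimization strategy, and it allows every layer to be trained. We take $\delta=0.05$.

**Corollary 7.** *There is an absolute constant $c>0$ such that the following holds for every $n\ge200$ and every odd $d$ that is large enough in terms of $n$. There is a random prior $\mu$ of constant depth, with $d_0=1$, $d_1=d$ and $d^{O(1)}$ neurons, such that for every sample of $n$ points from $\{(1,1),(-1,-1)\}$:*

1. *One exact gradient step on the first layer, starting from $\mu$, gives $\mathcal B(\theta)\le0.1$.*
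2. *Suppose an algorithm makes at most $cd/(n\log d)$ passes on $\mu$, outputs a new first layer, and lets each processor change its own weights arbitrarily. Then $\mathcal B(\theta)\ge0.4$ with probability at least $0.9$.*

*Proof.* Draw $\mathbf v$ uniformly from $\{-1,1\}^d$. Apply Theorem 2 to $f(\mathbf s)=\operatorname{sgn}(\mathbf v\cdot\mathbf s)$, with $\Gamma=O(d)$, $\varepsilon=0.01$ and four times the stated budget. Let $\mu$ have a zero first layer and a head that implements $f^*$ with margin $d$. All $o(1)$ terms below are for $d\to\infty$.

If $\|\theta-\mu\|^2>2n$, then $\mathcal B(\theta)\ge1-1/e>0.4$. Otherwise each normalized pre-activation of the head moves by at most $\sqrt{2n}$, so the head still computes $f$ with probability $1-o(1)$. On input $1$, the first-layer signs are independent with mean vector $\mathbf e=\psi(\mathbf W_1)$, and $\|\mathbf e\|^2\le2n$. Oddness and the Berry-Esseen theorem give, uniformly over such $\theta$,
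$$\widehat{\mathcal L}_S(F_\theta)=\tfrac12\big(1-F_\theta(1)\big)=\tfrac12\Big(1-\psi\Big(\frac{\mathbf v\cdot\mathbf e}{\sqrt d}\Big)\Big)+o(1).\tag{4}$$

**Proof of 1.** By (1),
$$\nabla_{\mathbf W_1}F_\mu(1)=\sqrt{2/\pi}\;\mathbb E[f(\mathbf s)\,\mathbf s]+o(1)=\frac2\pi\frac{\mathbf v}{\sqrt d}+o(1).$$
Set $\mathbf W_1$ to six times this gradient. Then $\mathbf v\cdot\mathbf e/\sqrt d\to6(2/\pi)^{3/2}>3$. For large $d$, the empirical loss is below $0.002$ and $\frac12\|\theta-\mu\|^2\le8$. For $n\ge200$,
$$\frac{8+\ln(40\sqrt n)}n<0.08<\mathrm{kl}(0.002\,\|\,0.1),$$
so $\mathcal B(\theta)\le0.1$.

**Proof of 2.** The vector $\mathbf e$ is a function of the transcript. Up to an error of $0.01$, it is therefore produced by a simulator that evaluates $f$ at most $k=O(cd/n)$ times on average. With probability at least $0.95$, the simulator makes at most $20k$ evaluations. For each value of its seed, such runs have at most $2^{20k}$ possible outputs.

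For each fixed $\mathbf e$ with $\|\mathbf e\|^2\le2n$, Hoeffding's inequality gives
$$\Pr\big[\mathbf v\cdot\mathbf e\ge0.2\sqrt d\big]\le e^{-d/(100n)} .$$
For small $c$, the union bound over the outputs is $o(1)$. Outside these events, (4) and $\psi(0.2)<0.16$ give an empirical loss above $0.4$, and hence $\mathcal B(\theta)\ge0.4$. The total failure probability is at most $0.06+o(1)$. ∎

Theorem 6 also determines the cost of a single gradient, up to a logarithm. By (1), the REINFORCE estimator $s_L\,\mathbf g_1\mathbf x^\top/\|\mathbf x\|$ is unbiased and has second moment $d_1$. So $O(d_1/\eta^2)$ passes give accuracy $\eta$ with probability $2/3$.

**Corollary 8.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $0<\eta\le c$, some architecture of constant depth with $d_0=1$, $d_1=d$ and $(d/\eta)^{O(1)}$ neurons has the following property. Any algorithm, biased or not, that estimates $\nabla_{\mathbf W_1}F_\theta(1)$ within $\eta$ with probability $2/3$ for all $\theta$ needs more than*
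$$T=\frac{c\,d}{\eta^2\log(d/\eta)}\quad\text{passes.}$$

*Proof.* Take a network with one hidden layer, $\mathbf W_1=\mathbf 0$ and $\mathbf W_2=\lambda\mathbf v^\top$, where $\mathbf v$ is uniform in $\{-1,1\}^d$ and $\lambda\le1$. Put $Y=\mathbf v\cdot\mathbf s/\sqrt d$ for uniform $\mathbf s$. By (1) and symmetry, the gradient is $\kappa\mathbf v/\sqrt d$, where $\kappa=\sqrt{2/\pi}\,\mathbb E[Y\psi(\lambda Y)]$. The Paley-Zygmund inequality gives $\Pr[|Y|\ge\frac12]\ge\frac3{16}$, so $\kappa\ge c_1\lambda$ for an absolute $c_1>0$. Choose $\lambda=20\eta/c_1$.

Apply Theorem 6 with $\varepsilon=\eta$, and suppose that $T$ passes suffice. With probability at least $2/3-2\eta$, the simulator's estimate is within $2\eta\le\kappa/10$ of $\kappa\mathbf v/\sqrt d$. Its normalization $\mathbf u$ then has cosine at least $0.99$ with $\mathbf v$. For small $c$, this implies $\mathbb E[\mathbf v\cdot\mathbf u]\ge\sqrt d/4$.

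Let $k=O(T\log(d/\eta))$ bound the mean number of forward queries for every $\mathbf v$, and let $\mathcal V$ be the simulator's view. Flipping $v_i$ shifts the Gaussian pre-activation of a query by $2\lambda/\sqrt d$. By data processing and the chain rule, the Kullback-Leibler divergence between the two laws of $\mathcal V$ is at most $2\lambda^2k/d$. Hence the mutual information between $v_i$ and $\mathcal V$ is at most $2\lambda^2k/d$.

Pinsker's inequality, summed over $i$, gives $\mathbb E\|\mathbb E[\mathbf v\mid\mathcal V]\|^2\le4\lambda^2k$. So $\mathbb E[\mathbf v\cdot\mathbf u]\le2\lambda\sqrt k$, and therefore $k\ge d/(64\lambda^2)=\Omega(d/\eta^2)$. This is a contradiction for small $c$. ∎

## 6 Conclusion and perspectives

Aggregation gives a binary activated network a gradient, but it does not give a way to backpropagate that gradient. Every such network has an almost equivalent version on which all layer-local methods reduce to sampling. A method that provably beats sampling must therefore assume something about the weights that goes beyond the function they compute, or combine the weights of different layers, or change the predictor as the computation tree does. The same theorem shows that masking gradients, which often fails as a defense in practice (Athalye et al., 2018), can be achieved provably against layer-local attacks with a bounded budget.

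The result has limits. It concerns specially constructed networks, and the polynomial bounding their size has a large degree. It does not say that networks met in ordinary training behave this way. It also bounds communication between layers rather than running time. We leave open whether the size can be made nearly linear in $NT$, and whether any part of the phenomenon persists for random weights.

## A Supplementary material: proof of Lemma 1

We use the density-restoring partition of Göös et al. (2017). Fix the shared randomness, and pad the protocol to exactly $C$ bits. Let $U$ be the uniform law on all pairs $(\alpha,\beta)$. Put $\zeta_j=\alpha_j\cdot\beta_j$ and $U_z=U(\,\cdot\mid\zeta=z)$.

**Refining the protocol.** A set $A$ of Alice's inputs is *regular with index set $I_A$* if it meets two conditions. Its elements all agree on the blocks in $I_A$. For every nonempty $K$ disjoint from $I_A$, each value of $\alpha_K$ has frequency at most $2^{-3\Lambda|K|/4}$ in $A$. We use the same definition for Bob. The full input sets are regular with empty index sets.

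When a player with current set $A$ speaks, split $A$ according to the bit sent. Partition each half by repeating the following step on its remaining part $A_{\rm rem}$. Choose a maximal $K$, disjoint from $I_A$ and possibly empty, for which some value of $\alpha_K$ has frequency at least $2^{-3\Lambda|K|/4}$ in $A_{\rm rem}$. Remove the elements with that value as a new part. By maximality, this part is regular with index set $I_A\cup K$.

This gives a tree of depth $C$ whose leaves determine the transcript. Each node $v$ is a product $A\times B$ of regular sets. Put $I_v=I_A\cup I_B$.

**A node depends almost only on $z_{I_v}$.** Let $E=A'\times B'\subseteq v$. Let $K\not\subseteq I_v$, and put $K'=K\setminus I_v$. On $v$, each $\zeta_j$ with $j\in I_v$ depends on only one player's input. Therefore
$$\mathbb E_U\Big[\mathbb 1_E\,(-1)^{\sum_{j\in K}\zeta_j}\ \Big|\ v\Big]=\sum_{a,a'}\varphi(a)\,\varphi'(a')\,(-1)^{a\cdot a'},$$
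where $|\varphi(a)|\le U(\alpha_{K'}=a\mid v)$ and $|\varphi'(a')|\le U(\beta_{K'}=a'\mid v)$.

By regularity, $\|\varphi\|_2^2$ and $\|\varphi'\|_2^2$ are at most $2^{-3\Lambda|K'|/4}$. The Hadamard matrix $((-1)^{a\cdot a'})$ has operator norm $2^{\Lambda|K'|/2}$. So the expectation has magnitude at most $2^{-\Lambda/4}$. Expanding $\mathbb 1[\zeta=z]$ in characters gives
$$\big|\,2^JU(E,\zeta=z)-2^{|I_v|}U(E,\zeta_{I_v}=z_{I_v})\,\big|\le2^{J-\Lambda/4}\,U(v).$$
At the root this says that $|2^JU(\zeta=z)-1|\le2^{J-\Lambda/4}$. Consequently $U_z\le2^{J+1}U$, and
$$|U_z(E)-2^JU(E,\zeta=z)|\le2^{2J+1-\Lambda/4}\,U(v).$$
Whenever $z$ and $z'$ agree on $I_v$, the two displays give
$$|U_z(E)-U_{z'}(E)|\le2^{2J+3-\Lambda/4}\,U(v).\tag{5}$$

**The algorithm.** At a node $v$, the algorithm has read $z_{I_v}$. It moves to a child in two steps.

1. It extends the known bits by zeros to a string $z'$, and samples the index set $I'$ of the child according to $U_{z'}(\,\cdot\mid v)$.
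2. It reads $z_{I'}$, extends these bits by zeros to $z''$, and samples the child according to $U_{z''}(\,\cdot\mid v,I')$.

If a conditioning event has probability zero, it chooses arbitrarily.

We compare this with the path followed under $U_z$. For two laws $P,P'$ and a partition of an event $G$ into events $E$,
$$P(G)\ \mathrm{TV}\big(P(\cdot\mid G),P'(\cdot\mid G)\big)\le\sum_E|P(E)-P'(E)|,$$
where the distance is taken on the partition.

In step 1, the node $v$ is partitioned into at most $2^J$ events. Each is a product set, because only the speaker's set is split, so (5) applies at $v$. In step 2, (5) applies at each child. The $U$-masses of the nodes at a given depth sum to one. The total error over the $C$ levels is therefore at most $C\,2^{3J+4-\Lambda/4}$.

**The number of reads.** At each step, let $\varrho=|A_{\rm rem}|/|A|$ at the moment when the chosen part was removed. That step multiplies the $U$-mass of the node by at least $\varrho\,2^{-3\Lambda|K|/4}$. On the other hand, a leaf has mass at most $2^{-\Lambda(|I_A|+|I_B|)}$. Along every path, therefore,
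$$2^{\Lambda|I_{\rm leaf}|/8}\le\prod\varrho^{-1/2}.$$
In each half of $A$, the parts with $\varrho\le x$ have total size at most $x|A|$. So $U(\varrho\le x\mid v)\le2x$, and $\mathbb E_U[\varrho^{-1/2}\mid v]\le4$. It follows that $\mathbb E_U\,2^{\Lambda|I_{\rm leaf}|/8}\le4^C$. Markov's inequality and $U_z\le2^{J+1}U$ give
$$U_z\big(|I_{\rm leaf}|>16C/\Lambda+1\big)\le2^{J+1-\Lambda/8}.$$
We stop the algorithm before it exceeds this number of reads. Since $\Lambda\ge40J$, its total error is at most
$$C\,2^{3J+4-\Lambda/4}+2^{J+1-\Lambda/8}\le(C+1)\,2^{-\Lambda/20}.\qquad∎$$
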